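# The Price of Auditing a Learned Policy in Sparse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner extracts a near-optimal policy from $N$ logged episodes of a time-homogeneous sparse linear Markov decision process (SMDP). We ask how accurately it can report the value of that policy on metrics other than the reward. For an $\epsilon$-optimal policy and long episodes, we show that the minimax error is $\tilde\Theta\big(s\sigma^{-1}(\epsilon N)^{-1/2}\big)$ after a burn-in. Here $s$ is the sparsity, $\sigma$ is the restricted eigenvalue of the uniform policy, and values are normalized to $[0,1]$. The episode length, the dimension and the number of metrics enter only through logarithms. The rate is attained in polynomial time by adding a variance-seeking bonus to value iteration and applying a doubly robust correction. We also prove that a single constraint raises the horizon-free sample complexity of offline policy optimization from order $\epsilon^{-2}$ to $\tilde\Theta(s^2\sigma^{-2}\epsilon^{-3})$.

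## 1 INTRODUCTION

Reinforcement learning (RL) optimizes one reward, but a policy is rarely deployed on the strength of one number. Its cost, its risk and its effect on other metrics must usually be estimated from the logs that produced it. We call such an estimate an *audit*.

When there are many candidate features and few relevant ones, the SMDP of Hao et al. (2021a) permits guarantees that are logarithmic in the dimension $d$. Kim, Iyengar and Zeevi (2024) study time-homogeneous SMDPs in which the uniform policy has a positive restricted eigenvalue. They pool all $H$ periods of every episode in each regression. Their Lemma 5.4 explains why pooling helps: a single optimal value function has small total variance along the trajectory of *any* policy. This is what removes powers of $H$ from their estimation rate.

That lemma depends on optimality. The value function of the same policy for a second metric may have $H$ times more variance, and evaluating a prescribed policy is known to incur error of order $\sqrt{H/N}$ in the worst case (Duan et al., 2020). A learner, however, may choose among all near-optimal policies. *Can it always choose one that it is able to audit, and at what price?*

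This paper answers the question with four results.

(a) **A lower bound.** For $H\ge1/(\sigma\epsilon)$ and $d\ge s^2$, any learner that returns an $\epsilon$-optimal policy has audit error $\Omega(\min\{1,s\sigma^{-1}(\epsilon N)^{-1/2}\})$. This covers randomized and history-dependent policies (Theorem 3.4).

(b) **A variance bound for arbitrary metrics.** We pay the agent a small bonus for the variance of its own predictions. The resulting policy is $\epsilon$-optimal, and its predictions have average total variance $\tilde O(1/\epsilon)$ along the logged trajectories (Sections 4.1 and 5.1).

(c) **An optimal algorithm.** After a burn-in, the algorithm VSLVI matches the lower bound in $s$, $\sigma$, $\epsilon$ and $N$ up to logarithms. It audits $m$ metrics at a cost of $\log m$, so it can estimate the whole Gram matrix of its policy (Theorem 5.4).

(d) **The cost of one constraint.** For small $\epsilon$ and long episodes, constrained optimization needs $\tilde\Theta(s^2\sigma^{-2}\epsilon^{-3})$ episodes. The lower bound holds even though a violation of $\epsilon$ is allowed and a strictly feasible policy is known (Theorem 3.4 and Corollary 5.5).

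## 2 RELATED WORK

Hao et al. (2021b) analyze offline evaluation and optimization in discounted SMDPs. With effective horizon $H$, $NH$ transitions and normalized values, their Lasso evaluation error is $\tilde O(s\sigma^{-1}H/\sqrt N)$. Under a signal-strength condition its dependence on $H$ and $N$ improves to $\sqrt{H/N}$. They and Duan et al. (2020) give lower bounds of that order for a prescribed policy. Those bounds do not apply when the learner chooses the policy.

Horizon-free guarantees are known offline for tabular and anchor-point models (Ren et al., 2021) and online for linear MDPs (Zhang et al., 2024). Xi and Xie (2026) show that independent offline transitions cost an extra factor of $H$ under general function approximation. In their construction, as in ours, fast transitions mask a slow one.

For offline constrained RL, Le et al. (2019) combine fitted iteration, fitted evaluation and online learning. We reuse that reduction. Hong and Tewari (2024) and, with a generative model, Liu et al. (2025) obtain $\epsilon^{-2}$ rates in linear MDPs with polynomial horizon factors. In tabular generative models, approximate constraints are essentially free (Vaswani et al., 2022). Our results show that under eigenvalue coverage one must pay either a factor of $H$ or an extra factor of $1/\epsilon$. Choosing a policy with its later evaluation in mind has been studied in one-step problems by Bastani et al. (2025).

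Our tools include the square-root Lasso (Belloni et al., 2011), the law of total variance (Sobel, 1982; Azar et al., 2013) and doubly robust evaluation (Jiang and Li, 2016; Kallus and Uehara, 2020). The lower bound uses the sparse prior of Collier et al. (2017).

The question comes from Kim et al. (2024), but our proofs use none of their results. They connect online data to the uniform policy by resampling until a uniform pseudo-action matches the action played. Conditioning on a match leaves the law of the played action unchanged, so we assume instead that the uniform policy was actually run.

## 3 SPARSE LINEAR MARKOV DECISION PROCESS

### 3.1 Problem Formulation

The MDP has state space $\mathcal X$, a finite action set $\mathcal A$, episode length $H$ and one transition kernel $\mathbb P$ for all periods. The kernel and the initial law are unknown. The features $\phi:\mathcal X\times\mathcal A\to[-1,1]^d$, the reward $r\in[0,1]$ and the metrics $c_1,\dots,c_m\in[-1,1]$, with $m\ge1$, are known functions of $(x,a)$. The reward and the metrics need not be linear.

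**Definition 3.1** (Hao et al., 2021a). The MDP is $s$-sparse if $\mathbb P(\cdot|x,a)=\phi(x,a)^\top\psi(\cdot)$ for finite signed measures $\psi_1,\dots,\psi_d$ that vanish outside an unknown index set $\mathcal I$ with $|\mathcal I|\le s$.

For a policy $\pi$ and a function $g$, let
$$J_g(\pi)=\frac1H\,\mathbb E^\pi\sum_{h=1}^Hg(x_h,a_h).$$
Write $\bar{\mathbb E}g=J_g(\pi^U)$, where $\pi^U$ is the uniform policy.

**Definition 3.2.** The class $\mathcal M(s,\sigma)$ consists of the $s$-sparse MDPs for which $\Sigma^U=\bar{\mathbb E}\phi\phi^\top$ satisfies $v^\top\Sigma^Uv\ge\sigma\|v_I\|_2^2$ whenever $|I|\le s$ and $\|v_{I^c}\|_1\le3\|v_I\|_1$.

The learner receives $N$ independent episodes of $\pi^U$. Our upper bounds hold unchanged for any stationary logging policy that satisfies this condition.

**Definition 3.3.** An *$(\epsilon,\eta)$-audit* consists of a policy $\hat\pi$ and numbers $\hat J_1,\dots,\hat J_m$ with
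$$J_r(\hat\pi)\ge\sup_\pi J_r(\pi)-\epsilon,\qquad\max_j|\hat J_j-J_{c_j}(\hat\pi)|\le\eta .$$
For metrics in $[0,1]$ and feasible budgets $\bar c_j\in[0,1]$, let $\mathrm{OPT}=\sup\{J_r(\pi):J_{c_j}(\pi)\le\bar c_j\ \forall j\}$. An *$\epsilon$-solution* is a policy with $J_r\ge\mathrm{OPT}-\epsilon$ and $J_{c_j}\le\bar c_j+\epsilon$ for all $j$. Policies may be randomized and history-dependent.

Throughout, $C$ denotes an absolute constant that may change between lines, and $K=s/\sigma\ge1$. For bounded $f:\mathcal X\to\mathbb R$, put $w(f)=\int f\,d\psi$. Then $\mathbb Pf=\phi^\top w(f)$, and $w(f)$ is supported on $\mathcal I$. We write $\mathbb Vf=\mathbb Pf^2-(\mathbb Pf)^2$ and $\pi_hg(x)=\sum_a\pi_h(a|x)g(x,a)$. The *total variance* of $f$ is
$$\mathcal T(f)=1+H\,\bar{\mathbb E}\,\mathbb Vf .$$
In this notation, Lemma 5.4 of Kim et al. (2024) gives $\mathcal T(V_h^\star/H)=O(1)$.

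Two facts will be used repeatedly:
$$\|w(f)\|_1^2\le K\,\bar{\mathbb E}(\mathbb Pf)^2,\tag{1}$$
$$|\bar{\mathbb E}\,\mathbb Pf-\bar{\mathbb E}f|\le(\sup f-\inf f)/H.\tag{2}$$
The first follows from Definition 3.2 and the Cauchy–Schwarz inequality. In the second, the sum over periods telescopes.

### 3.2 A Lower Bound

**Theorem 3.4.** There is an absolute constant $C$ for which the following holds. Let $4\le s\le d$, $0<\sigma\le1/C$, $H\ge4/\sigma$, $0\le\epsilon\le1/C$ and $m=1$. Put
$$\Gamma=\frac{s^2}{\sigma^2}\min\Big\{\sigma H,\frac1\epsilon\Big\}\log\Big(1+\frac d{s^2}\Big).$$

(i) If an algorithm returns an $(\epsilon,\eta)$-audit with probability at least $3/4$ on every instance in $\mathcal M(s,\sigma)$, then $\eta\ge C^{-1}\min\{1,\sqrt{\Gamma/N}\}$.

(ii) If $\epsilon>0$ and an algorithm returns an $\epsilon$-solution with probability at least $3/4$ on every instance, then $N\ge\Gamma/(C\epsilon^2)$. This remains true when a known policy meets the budget with margin $1/8$.

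In the hard instance, the best action triggers a slow transition that affects only the metric. The logs reveal the rate of this transition through a different action, which causes about $1/\epsilon$ jumps per episode. A policy could use that action to make the metric insensitive to the unknown rate, but it would lose more than $\epsilon$ in reward.

The instance has $O(\Gamma+1/\sigma)$ actions. The theorem therefore concerns the regime in which features must extrapolate to rarely played actions.

## 4 PROPOSED METHOD

### 4.1 A Variance-Seeking Value Function

Suppose first that $\mathbb P$ is known and that there is one metric $c$. Fix $\gamma\in(0,1]$ and set $F_{H+1}=U_{H+1}=0$. For $h=H,\dots,1$, let $\pi_h$ attain the maximum in
$$F_h(x)=\max_a\big[r/H+\mathbb PF_{h+1}+\gamma\,\mathbb VU_{h+1}\big](x,a),$$
and let $U_h=\pi_h(c/H+\mathbb PU_{h+1})$.

The function $U_h$ is the value of $\pi$ for the metric. By the law of total variance, $\pi$ collects an expected bonus of at most $\gamma$. Since $F_h$ dominates the optimal value, $\pi$ is $\gamma$-optimal.

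On the other hand, *every* action satisfies $\gamma\mathbb VU_{h+1}\le F_h-\mathbb PF_{h+1}$. Applying $\bar{\mathbb E}$, using (2) and summing over $h$ gives
$$\frac1H\sum_h\mathcal T(U_{h+1})\le1+\frac4\gamma .$$
Thus the policy that seeks variance is one whose metric has small variance along the logs.

To reach the optimal rate, the algorithm predicts the features as well as the metrics. At each step it pays the bonus only for the noisiest predictions. The predicted features then serve as weights in a doubly robust correction.

### 4.2 Proposed Algorithm

Let $\mathrm{Top}_k$ keep the $k$ entries of largest magnitude in a vector or matrix. Let $\Pi_b$ be the projection onto $[-b,b]$. Take two disjoint sets of $n=\lfloor N/2\rfloor$ episodes. With a sufficiently large absolute constant $C_0$, set
$$\ell=1+2\log s,\qquad\gamma=\frac\epsilon{7\ell},\qquad\tau=\frac\gamma{H\log(3|\mathcal A|)},\qquad\Lambda=\log\frac{3dmNH\log(3|\mathcal A|)}{\epsilon\delta},$$
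$$\iota_1=C_0s^2\Lambda,\qquad\iota_2=C_0\log\frac{2dmH}\delta,\qquad\lambda_i=C_0\sqrt{\frac{\iota_i}{nH}} .$$

For a target $f$ and the transitions of set $i\in\{1,2\}$, define
$$L_f(w)=\Big(\frac1{nH}\sum_{(x,a,x')}\big(f(x')-\phi(x,a)^\top w\big)^2+\frac1H\Big)^{1/2}.$$
Let $\hat w$ minimize $L_f(w)+\lambda_i\|w\|_1$. We put $\mathrm{Fit}_i(f)=\mathrm{Top}_s(\hat w)$ and call $L_f(\hat w)$ the *score* of $f$.

Let $\mathcal G=\{c_1,\dots,c_m,\phi_1,\dots,\phi_d\}$. For $g\in\mathcal G$ and $h\le k\le H$, the function $U_h^{g,k}(x)$ below predicts $g(x_k,a_k)$ from $x_h=x$.

**Algorithm 1: Variance-Seeking Lasso Value Iteration (VSLVI)**

*Policy stage.* Set $F_{H+1}=0$. For $h=H,\dots,1$:

1. For each $k>h$ and $g\in\mathcal G$, compute $w_h^{g,k}=\mathrm{Fit}_1(U_{h+1}^{g,k})$. For each $k$, let $U_{h+1}^{*,k}$ be the target with the largest score, and let $w_h^{*,k}$ be its fit.
2. Compute
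$$y_h=\mathrm{Top}_s\Big(\frac1H\sum_{k>h}\mathrm{Fit}_1\big((U_{h+1}^{*,k})^2\big)\Big),\qquad W_h=\mathrm{Top}_{s^2}\Big(\frac1H\sum_{k>h}w_h^{*,k}(w_h^{*,k})^\top\Big).$$
3. Set $G_h=r/H+\phi^\top\mathrm{Fit}_1(F_{h+1})+\gamma(\phi^\top y_h-\phi^\top W_h\phi)$.
4. Set $F_h=\Pi_4(\max_aG_h)$ and $\hat\pi_h(a|x)\propto\exp(G_h(x,a)/\tau)$.
5. Set $U_h^{g,h}=\hat\pi_hg$, and $U_h^{g,k}=\hat\pi_h\Pi_1(\phi^\top w_h^{g,k})$ for $k>h$.

*Audit stage.* Let $\hat{\mathbb E}$ average over the initial states of the second set. Put $\hat\varphi_h=(\hat{\mathbb E}U_1^{\phi_i,h})_{i\le d}$. For each metric $c$, set $f_{H+1}=0$ and
$$\bar w_h=\frac1H\sum_{k>h}w_h^{c,k},\qquad f_h=\hat\pi_h(c/H+\phi^\top\bar w_h).$$
Return $\hat\pi$ and
$$\hat J_c=\hat{\mathbb E}f_1+\sum_{h=1}^H\hat\varphi_h^\top\big(\mathrm{Fit}_2(f_{h+1})-\bar w_h\big).\tag{3}$$

The algorithm solves $O((d+m)H^2)$ convex programs and runs in time polynomial in $N,H,d,m$ and $|\mathcal A|$. It needs the bound $s$ on the sparsity, but it does not need $\sigma$.

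## 5 ERROR ANALYSIS

### 5.1 Tail Inequality and Variance Bounds

Put $\rho_i=C_1K\sqrt{\iota_i/n}$, where $C_1$ is a sufficiently large absolute constant. The first lemma shows that the regression adapts to the total variance of its target.

**Lemma 5.1** (Tail inequality). Let $\mathcal F$ be a fixed class of functions bounded by $4$, with a $(1000nH)^{-1}$-net of size $M$ in the supremum norm. Suppose that $\iota_i\ge\log(24d^2M/\delta)$ and $n\ge CK^2\iota_i$. Then, with probability at least $1-\delta/3$, every $f\in\mathcal F$ satisfies
$$\|\mathrm{Fit}_i(f)-w(f)\|_1\le\frac{\rho_i}H\sqrt{\mathcal T(f)},\qquad\frac18\mathcal T(f)\le H\cdot\mathrm{score}(f)^2\le\frac92\mathcal T(f).$$

Step 1 may select a different prediction in every period, so the law of total variance no longer bounds the bonus. The next lemma replaces it with an entropy bound.

**Lemma 5.2** (Variance collected by a policy). Let $\pi$ be a Markov policy, $k\le H$ and $\omega_1,\dots,\omega_k\ge0$. Let $\mathcal U$ be the set of sequences $(U_1,\dots,U_k)$ with $\|U_k\|_\infty\le\omega_k$ and $\|U_h-\pi_h\mathbb PU_{h+1}\|_\infty\le\omega_h$ for $h<k$. For any $t<k$, any state $x$ and any choices $U^{(h)}\in\mathcal U$,
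$$\mathbb E^\pi\Big[\sum_{h=t}^{k-1}\mathbb VU^{(h)}_{h+1}(x_h,a_h)\,\Big|\,x_t=x\Big]\le\ell\Big(\sum_{h=t+1}^k\omega_h\Big)^2 .$$

From now on, put $D=\min\{H,\ell/\epsilon\}$ and assume the burn-in condition
$$N\ge Cs^7\sigma^{-3}\Lambda^3\epsilon^{-2}.\tag{4}$$
For $h<k$, define $e_h^k=\rho_1H^{-1}\max_{g\in\mathcal G}\mathcal T(U_{h+1}^{g,k})^{1/2}$.

**Lemma 5.3** (Policy stage). With probability at least $1-\delta/3$, the policy $\hat\pi$ is $\epsilon$-optimal, $\|w_h^{g,k}-w(U_{h+1}^{g,k})\|_1\le e_h^k$ for all $g$ and $h<k$, and
$$\sum_{h<k}(e_h^k)^2\le\min\{1,\,C\rho_1^2D\}.$$

### 5.2 An Error Bound for VSLVI

**Theorem 5.4.** Let the MDP belong to $\mathcal M(s,\sigma)$, let $\epsilon,\delta\in(0,1)$, and assume (4). With probability at least $1-\delta$, VSLVI returns an $(\epsilon,\eta)$-audit with
$$\eta=C\,\frac s\sigma\sqrt{\frac{\min\{H,\ell/\epsilon\}\log(2dmH/\delta)}N}.$$

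For $d\ge s^2$ and $H\ge1/(\sigma\epsilon)$, this matches Theorem 3.4(i) up to logarithms. For shorter episodes the bounds can differ by a further factor of $\sigma^{-1/2}$. We have not optimized the powers of $s$ and $\sigma$ in (4).

Fix $s$ and $\sigma$, ignore logarithms, and let the episodes be long. A learner that insists on suboptimality $N^{-1/2}$ can audit its policy only to accuracy $N^{-1/4}$. The best common accuracy for the two tasks is $N^{-1/3}$. Taking the products $\phi_i\phi_j$ as metrics estimates every entry of the Gram matrix of $\hat\pi$ at the rate of the theorem.

**Corollary 5.5.** For $m$ constraints, an $\epsilon$-solution can be computed in polynomial time, with probability at least $1-\delta$, from
$$N=\tilde O\Big(\frac{ms^2}{\sigma^2\epsilon^2}\min\Big\{H,\frac1\epsilon\Big\}+\frac{m^3s^7}{\sigma^3\epsilon^2}\Big)$$
episodes.

In the range of Theorem 3.4, one constraint therefore has sample complexity $\tilde\Theta(s^2\sigma^{-2}\epsilon^{-3})$ whenever $d\ge s^2$, $\epsilon\le\sigma/s^5$ and $H\ge1/(\sigma\epsilon)$. Without the constraint, Lemma 5.3 shows that (4) suffices, and (4) is of order $\epsilon^{-2}$.

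## A TECHNICAL LEMMAS

### A.1 Probabilistic Inequalities

*Freedman (1975).* Consider martingale differences bounded by $b$. With probability at least $1-2e^{-\iota}$, either their conditional variances sum to more than $v$, or their sum has magnitude at most $\sqrt{2v\iota}+b\iota$.

*Bernstein (Boucheron et al., 2013, Section 2.8).* Suppose that $S\ge0$ and $\mathbb ES^p\le\frac{p!}2vb^{p-2}$ for all integers $p\ge2$. The mean of $n$ independent copies differs from $\mathbb ES$ by more than $u$ with probability at most $2\exp(-nu^2/(2v+2bu))$.

### A.2 Concentration of Episode Sums

**Lemma A.1.** Let $g(x,a,x')\in[0,64]$, and let $S=\sum_{k=1}^Hg(x_k,a_k,x_{k+1})$ under $\pi^U$. The mean of $n$ independent copies of $S$ is within $(1+\mathbb ES)/4$ of $\mathbb ES$ with probability at least $1-2e^{-n/(CK)}$.

*Proof.* Continue the chain beyond period $H$ and denote the summands by $g_k$. Define
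$$u_t(x,a)=\mathbb E\Big[\sum_{k=2}^{t+1}g_k\,\Big|\,x_1=x,a_1=a\Big],\qquad A_t=\|u_t\|_\infty .$$
The function $u_t$ is nonnegative and has the form $\mathbb Pf$. Hence (1) gives $A_t^2\le K\bar{\mathbb E}u_t^2\le KA_t\bar{\mathbb E}u_t$. Moreover,
$$\bar{\mathbb E}u_t\le\frac tH\sum_{k=1}^{H+t}\mathbb Eg_k\le\frac tH(\mathbb ES+A_t).$$

If $H\ge2K$, the choice $t=\lfloor H/(2K)\rfloor$ yields $A_t\le\mathbb ES$. Subadditivity then gives $A_H\le5K\,\mathbb ES$. If $H<2K$, then $A_H\le128K$.

In both cases, given the history through $x_{k+1}$, the sum $\sum_{l=k}^Hg_l$ has conditional mean at most $b:=128+A_H\le CK(1+\mathbb ES)$. As in Khas'minskii's lemma, expand
$$S^p\le p!\sum_{k_1\le\dots\le k_p}g_{k_1}\cdots g_{k_p}$$
and condition successively. This gives $\mathbb ES^p\le p!\,b^{p-1}\mathbb ES$. Bernstein's inequality with $v=2b\,\mathbb ES$ completes the proof. ∎

## B MISSING PROOFS

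### B.1 Proof of Theorem 3.4

**Parameters.** Let $\varrho\in(0,1]$ be the absolute constant determined in the coverage step below. Put $s'=s-3$, $d'=d-3$ and
$$\alpha=\frac1{\lfloor\varrho/\sigma\rfloor},\qquad\kappa=\min\Big\{\frac{\alpha H}4,\frac{2^{-14}}\epsilon\Big\},\qquad q=\frac1{\alpha H},\qquad p=\kappa q,$$
$$\Delta^2=\min\Big\{\frac14,\ \frac{\kappa s'^2}{2N\alpha^2}\log\Big(1+\frac{d'}{4s'^2}\Big)\Big\}.$$
For large $C$, the hypotheses give $\sigma/\varrho\le\alpha\le\min\{2\sigma/\varrho,1/4\}$, $H\ge16$, $\kappa\ge1$ and $4/H\le q\le p\le1/4$. They also give $\Delta\ge C^{-1}\min\{1,\sqrt{\Gamma/N}\}$.

**Instances.** A state is a pair $(z,\zeta)$. The component $z\in\{0,1,\bot\}$ starts at $0$, and $\bot$ is absorbing. The vector $\zeta\in\{\pm1\}^{d'}$ is uniform and is redrawn in every period.

Let $|\mathcal A|$ be the smallest multiple of $1/\alpha$ that is at least $\max\{8,16N\Delta^2\}$. Two actions $a^\circ$ and $a^\bullet$ are *waits*, a fraction $\alpha$ are *probes*, and the rest are *idle*. In the null model $M_0$, they act as follows on $z\in\{0,1\}$.

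- An idle action leaves $z$ unchanged.
- A wait moves $0$ to $1$ with probability $1/H$, and otherwise leaves $z$ unchanged.
- A probe flips $z$ with probability $p$, sends it to $\bot$ with probability $q$, and otherwise leaves it unchanged.

The first three features are the probabilities under $M_0$ of the three next values of $z$. Their measures are the corresponding point masses. The other $d'$ features equal the all-ones vector for a wait at $z=0$, equal $\zeta$ for a probe at $z=0$, and vanish elsewhere.

For $S\subseteq[d']$ with $|S|=s'$, the model $M_S$ has
$$\psi_{3+i}=\mathbb 1\{i\in S\}\frac\Delta{s'H}(\delta_0-\delta_1).$$
All measures are multiplied by the uniform law of the next $\zeta$. In $M_S$, a wait at $0$ jumps with probability $(1-\Delta)/H$. A probe at $0$ flips with probability $p-\frac\Delta{s'H}\sum_{i\in S}\zeta_i$. These are valid $s$-sparse kernels.

**Coverage.** Under $\pi^U$, in every model, $z$ is a Markov chain that is absorbed with probability $1/H$ per period. It moves from $1$ to $0$ with probability $\kappa/H\le1/16$, and from $0$ to $1$ with probability in $[\kappa/H,2\kappa/H]$.

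The chain survives to period $h\le H$ with probability at least $1/e$. Given survival, it is at $0$ with probability at least $1/3$, and at $1$ with probability at least $\frac12(1-e^{-2(h-1)/H})$. So for $h>H/2$, each of the three values has probability bounded below by an absolute constant.

Write $v=(v_1,v_2)\in\mathbb R^3\times\mathbb R^{d'}$. Idle actions have probability at least $1/2$ and contribute at least a constant times $\|v_1\|_2^2$ to $v^\top\Sigma^Uv$. Probes at $0$ contribute at least a constant times $\alpha\|v_2\|_2^2$, because $\zeta$ is centered and isotropic. Hence $\Sigma^U\succeq\varrho\alpha I\succeq\sigma I$ for an absolute constant $\varrho$.

**The logs do not distinguish the models.** Let $L_S$ be the likelihood ratio of the data under $M_S$ to $M_0$. Condition on the past through $z_h$, excluding $\zeta_h$. Under $M_0$, the next factor of $L_SL_{S'}$ has mean at most
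$$1+\frac2{|\mathcal A|}\cdot\frac{\Delta^2}{H-1}+\alpha\cdot\frac2p\cdot\frac{\Delta^2|S\cap S'|}{s'^2H^2}.$$
Therefore $\mathbb E_0L_SL_{S'}\le\exp(1/4+t|S\cap S'|)$, where
$$t=\frac{2N\alpha^2\Delta^2}{\kappa s'^2}\le\log\Big(1+\frac{d'}{4s'^2}\Big).$$

Draw $S$ and $S'$ independently and uniformly. Comparison with sampling with replacement (Hoeffding, 1963) gives
$$\mathbb Ee^{t|S\cap S'|}\le\exp\big(s'^2(e^t-1)/d'\big)\le e^{1/4}.$$
The mixture over $S$ thus has $\chi^2$-divergence below $1$ from the null, and total variation distance below $1/2$. We conclude:

$(\ast)$ If no output is correct for both $M_0$ and some $M_S$, then no algorithm succeeds with probability $3/4$ in all the models.

**Near-optimal policies are sensitive to the model.** Generate a new episode as follows. For every period, draw $\zeta$, the outcome of a wait at $0$, and the outcomes of probes at $0$ and at $1$. The three outcomes are independent given $\zeta$. The trajectory of any policy is a function of these variables and its own random seed, and this function does not depend on the model.

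The laws $Q_S$ and $Q_0$ of all these variables satisfy
$$1+\chi^2(Q_S\|Q_0)\le\Big(1+\frac{\Delta^2}{H-1}\Big)^H\Big(1+\frac{2\Delta^2}{pH^2}\Big)^H\le e^{2\Delta^2}\le1+4\Delta^2 .$$

Let $Y^\pi$ be the fraction of periods that $\pi$ spends at $z=1$. Let $Y^\circ$ be this fraction for the policy that always waits. Its mean is $\mu(1)$ in $M_0$ and $\mu(1-\Delta)$ in $M_S$, where
$$\mu(\theta)=\frac1H\sum_{h=1}^H\big[1-(1-\theta/H)^{h-1}\big].$$
On $[0,1]$ we have $\mu'\ge(H-1)/(2eH)\ge1/8$.

For any $[0,1]$-valued function $Y$ of the variables, apply the Cauchy–Schwarz inequality to $Y-Y^\circ$. This gives
$$\mathbb E_0Y-\mathbb E_SY\ge\frac\Delta8-2\Delta\sqrt{\mathbb E_0|Y-Y^\circ|}.\tag{5}$$
The right side is at least $\Delta/16$ when $\mathbb E_0|Y-Y^\circ|\le2^{-10}$.

Let $r$ equal $1$ for a wait at $z\ne\bot$, and $0$ otherwise. Its optimal value is $1$. In $M_0$, let $u_h$ be the probability that $z_h\ne\bot$ and $\pi$ does not wait in period $h$. Let $v_h$ be the probability that $z_h\ne\bot$ and $\pi$ probes. Then
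$$1-J_r(\pi)=\frac1H\sum_hu_h+q\sum_h\frac{H-h}Hv_h .$$

The path of $\pi$ can first separate from the always-wait path only when $\pi$ does not wait and either the wait outcome or its probe moves the state. For transition $h$, this has probability at most $u_h/H+(p+q)v_h$. Separation at that transition gives $|Y^\pi-Y^\circ|\le(H-h)/H$. Thus, in $M_0$,
$$\mathbb E_0|Y^\pi-Y^\circ|\le2\kappa\,(1-J_r(\pi)).\tag{6}$$

**Part (i).** Take the reward $r$ and the metric $\mathbb 1\{z=1\}$. Suppose that $\pi$ is $\epsilon$-optimal in $M_0$. By (5) and (6), its metric differs by at least $\Delta/16$ between $M_0$ and every $M_S$. If $\eta<\Delta/32$, no output is an audit in both models. Hence $(\ast)$ forces $\eta\ge\Delta/32$.

**Part (ii).** Take the metric $c=\mathbb 1\{z=1\text{ or }a=a^\bullet\}$, the reward $(r+c)/2$ and the budget $\bar c=\mu(1)\ge1/8$. The policy that always idles has metric $0$.

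In every model, $\mathrm{OPT}=(1+\bar c)/2$. This value is an upper bound, and a mixture of always playing $a^\circ$ and always playing $a^\bullet$ attains it. Every $\epsilon$-solution therefore satisfies
$$1-J_r\le3\epsilon,\qquad\bar c-2\epsilon\le J_c\le\bar c+\epsilon .$$

Let $\pi$ be an $\epsilon$-solution in $M_0$, and let $Y\ge Y^\pi$ be its realized average metric. By (6),
$$\mathbb E_0|Y-Y^\circ|=\mathbb E_0(Y-Y^\circ)+2\mathbb E_0(Y^\circ-Y)_+\le\epsilon+12\kappa\epsilon\le2^{-10}.$$
By (5), its metric in $M_S$ is at most $\bar c+\epsilon-\Delta/16$. If $\Delta>48\epsilon$, then $\pi$ is not an $\epsilon$-solution in $M_S$. Hence $(\ast)$ forces $\Delta\le48\epsilon<1/2$, which gives $N\ge\Gamma/(C\epsilon^2)$. ∎

### B.2 Proof of Lemma 5.1

Drop the index $i$. Write $\xi=f(x')-\mathbb Pf(x,a)$ and $L_0=L_f(w(f))$.

For each net point, apply Lemma A.1 to $\xi^2$ and to $\mathbb Vf$. Both episode sums have mean $\mathcal T(f)-1$. Then apply Freedman's inequality to each coordinate of $\sum\xi\phi$, with $v=\frac54n\mathcal T(f)$. Also apply Hoeffding's inequality, over episodes, to the entries of the empirical Gram matrix $\hat\Sigma$. The total failure probability is at most $8d^2Me^{-\iota}\le\delta/3$.

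Passing from $f$ to its net point changes $\mathcal T(f)$ and $HL_0^2$ by at most $0.032$, and each coordinate of $\sum\xi\phi$ by at most $0.002$. Consequently, for all $f\in\mathcal F$,
$$\tfrac12\mathcal T(f)\le HL_0^2\le2\mathcal T(f),\qquad\Big\|\frac1{nH}\sum\xi\phi\Big\|_\infty\le\frac{\lambda L_0}2,\qquad\max_{j,k}|\hat\Sigma_{jk}-\Sigma^U_{jk}|\le\frac\sigma{32s}.$$

Let $v=\hat w-w(f)$ and $a=\|v_{\mathcal I}\|_1$. Convexity of $L_f$ and optimality of $\hat w$ give
$$-\tfrac\lambda2\|v\|_1\le L_f(\hat w)-L_0\le\lambda(a-\|v_{\mathcal I^c}\|_1).$$
It follows that $\|v_{\mathcal I^c}\|_1\le3a$ and $|L_f(\hat w)-L_0|\le2\lambda a$.

On this cone, Definition 3.2 and the bound on $\hat\Sigma$ give $v^\top\hat\Sigma v\ge a^2/(2K)$. Expanding $L_f(\hat w)^2$ gives
$$\frac{a^2}{2K}\le v^\top\hat\Sigma v\le L_f(\hat w)^2-L_0^2+\lambda L_0\|v\|_1\le6\lambda L_0a+\lambda^2a^2 .$$
The condition on $n$ ensures $\lambda^2\le1/(96K)$. Hence $a\le24K\lambda L_0$ and $|L_f(\hat w)-L_0|\le L_0/2$. This proves the claim about the score.

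Finally, $\mathrm{Top}_k(u)$ is a best $k$-sparse approximation of $u$ in $\ell_1$. For every $k$-sparse $u'$ we therefore have
$$\|\mathrm{Top}_k(u)-u'\|_1\le2\|u-u'\|_1.\tag{7}$$
Thus $\|\mathrm{Fit}(f)-w(f)\|_1\le192K\lambda L_0$, which proves the first claim. ∎

### B.3 Proof of Lemma 5.2

We first find a probability measure $\nu$ with $\mathbb P(\cdot|x,a)\le s\nu$ for all $(x,a)$. From the closure of $\{\phi_{\mathcal I}(x,a)\}$, choose a basis $(v_i)$ of its span with maximal absolute determinant. This is a barycentric spanner (Awerbuch and Kleinberg, 2008).

By Cramer's rule, every $\phi_{\mathcal I}(x,a)$ has coefficients in $[-1,1]$ in this basis. Each $v_i^\top\psi_{\mathcal I}$ is a probability measure. Their average is the required $\nu$.

Fix $l\in(t,k]$. Reveal $x_t,a_t,\dots,x_{l-1}$ one at a time, and let $p_j$ be the conditional law of $x_l$ after $j$ of them. The sequence $(p_j)$ is a martingale. Since $p_j\le s\nu$, we have $0\le\mathrm{KL}(p_j\|\nu)\le\log s$. The martingale property and Pinsker's inequality give
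$$\mathbb E\,\mathrm{KL}(p_{j+1}\|\nu)-\mathbb E\,\mathrm{KL}(p_j\|\nu)=\mathbb E\,\mathrm{KL}(p_{j+1}\|p_j)\ge\tfrac12\mathbb E\|p_{j+1}-p_j\|_1^2 .$$
Hence $\sum_j\mathbb E\|p_{j+1}-p_j\|_1^2\le2\log s$.

Unrolling the recursion that defines $\mathcal U$ gives
$$U_{h+1}^{(h)}=\sum_{l=h+1}^k\omega_lg_{h,l},\qquad g_{h,l}(x')=\mathbb E^\pi[u_{h,l}(x_l)\mid x_{h+1}=x'],$$
for some functions with $|u_{h,l}|\le1$.

For $h\le l-2$, the quantity $\mathbb E\,\mathbb Vg_{h,l}(x_h,a_h)$ is at most the term $\mathbb E\|p_{j+1}-p_j\|_1^2$ in which $x_{h+1}$ is revealed. For $h=l-1$, it is at most $1$. Therefore $\sum_{h=t}^{l-1}\mathbb E\,\mathbb Vg_{h,l}\le\ell$.

Put $\Omega=\sum_{l=t+1}^k\omega_l$. The Cauchy–Schwarz inequality gives $\mathbb VU_{h+1}^{(h)}\le\Omega\sum_{l>h}\omega_l\mathbb Vg_{h,l}$. Summing over $h$ proves the lemma. ∎

### B.4 Proof of Lemma 5.3

**Uniformity.** Comparing the regression objective with its value at zero shows that every fit of the policy stage has $\ell_1$-norm at most $5\sqrt{nH}$. So each $G_h$ is described by two $s$-sparse vectors and an $s^2$-sparse matrix, with entries at most $25nH$ in magnitude.

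Every nonzero target has one of the forms $\Pi_4(\max_aG)$, $\pi^Gg$ or $\pi^G\Pi_1(\phi^\top w)$, or is the square of one of the last two. Here $G$ has the description just given, $\pi^G$ is its softmax policy, $g\in\mathcal G$, and $w$ is $s$-sparse with the same bound.

These functions are $C/\tau$-Lipschitz in their parameters, from $\ell_1$ to the supremum norm. They therefore form a fixed class with $\log M\le Cs^2\Lambda$. We work on the event of Lemma 5.1 for this class. By (4), we may assume $\rho_1\sqrt K\le\gamma/C$ with $C$ as large as needed.

**Backup errors.** Put
$$b_h=\frac1H\sum_{k>h}\mathbb VU_{h+1}^{*,k}\in[0,1],\qquad\bar e_h=\frac1H\sum_{k>h}e_h^k .$$
If $|f|\le1$, then $\mathcal T(f^2)\le4\mathcal T(f)$, and (1) gives $\|w(f)\|_1\le\sqrt K$. Also, $e_h^k\le\sqrt2\rho_1\le1$.

The exact versions of $y_h$ and $W_h$ are supported on $\mathcal I$ and $\mathcal I\times\mathcal I$. By (7), their entrywise $\ell_1$-errors are at most $4\bar e_h$ and $6\sqrt K\bar e_h$. Hence
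$$\|G_h-(r/H+\mathbb PF_{h+1}+\gamma b_h)\|_\infty\le\beta_h:=\frac{\rho_1}H\sqrt{\mathcal T(F_{h+1})}+10\gamma\sqrt K\,\bar e_h.\tag{8}$$
Each $\beta_h$ is at most $1/2$.

Let $h_0$ be the largest period in which $\Pi_4$ changes $\max_aG_h$ at some state, with $h_0=0$ if there is none. All sums below are restricted to $h>h_0$. Define
$$B=\sum_h\beta_h,\qquad R^2=\sum_{h<k}(e_h^k)^2,\qquad E_k=\sum_{h:\,h<k}e_h^k .$$
The Cauchy–Schwarz inequality gives
$$\Big(\sum_h\bar e_h\Big)^2\le H\sum_h\bar e_h^2\le R^2,\qquad\frac1H\sum_kE_k^2\le R^2.\tag{9}$$

**Variance along the logs.** For $h>h_0$ and every $(x,a)$, inequality (8) implies
$$F_h\ge\mathbb PF_{h+1}+\gamma b_h-\beta_h.\tag{10}$$
Apply $\bar{\mathbb E}$, use (2), and sum over $h$. The result is $\gamma\sum_h\bar{\mathbb E}b_h\le12+B$.

The selection rule and Lemma 5.1 give $\mathcal T(U_{h+1}^{g,k})\le36\,\mathcal T(U_{h+1}^{*,k})$. Therefore
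$$R^2\le36\rho_1^2\Big(1+\sum_h\bar{\mathbb E}b_h\Big)\le\frac{36\rho_1^2(13+B)}\gamma.\tag{11}$$

Next, let $Z_h=4-F_h\in[0,8]$. By (10), $\mathbb PZ_{h+1}\ge Z_h-\beta_h$, and so $(\mathbb PZ_{h+1})^2\ge Z_h^2-16\beta_h$. Thus
$$\mathbb VF_{h+1}\le\mathbb PZ_{h+1}^2-Z_h^2+16\beta_h .$$
Using (2) again gives $\sum_h\bar{\mathbb E}\,\mathbb VF_{h+1}\le80+16B$.

Combining this bound with (8), (9) and (11), we obtain
$$B\le\rho_1\sqrt{81+16B}+10\gamma\sqrt K\,R\le\frac\gamma2\sqrt{1+B}.$$
Hence $B\le\gamma$ and $R^2\le C\rho_1^2/\gamma\le1$. The trivial bound $\mathcal T(U_{h+1}^{g,k})\le1+H$ also gives $R^2\le\rho_1^2H$.

**Near-optimality.** Step 5 ensures that $\|U_h^{g,k}-\hat\pi_h\mathbb PU_{h+1}^{g,k}\|_\infty\le e_h^k$. Apply Lemma 5.2 with $\omega_k=1$ and $\omega_h=e_h^k$. From any state in any period after $h_0$, the expected sum of the remaining $b_h$ under $\hat\pi$ is at most
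$$\frac\ell H\sum_k(1+E_k)^2\le2\ell(1+R^2)\le4\ell .$$
The softmax policy satisfies $\hat\pi_hG_h\ge\max_aG_h-\tau\log|\mathcal A|\ge\max_aG_h-\gamma/H$.

Let $v_h^\star$ and $v_h^{\hat\pi}$ be the optimal value function and that of $\hat\pi$ for the reward $r/H$. Iterating (8) in both directions gives, for $h>h_0$,
$$v_h^\star-B\le F_h\le v_h^{\hat\pi}+4\gamma\ell+B+\gamma.\tag{12}$$

In particular, $|F_{h_0+1}|\le2$. If $h_0\ge1$, then (8) gives $|G_{h_0}|\le1+2+\gamma+1/2<4$, which contradicts the definition of $h_0$. Thus $h_0=0$, and the bounds above cover all periods. Finally, (12) gives $v_1^\star-v_1^{\hat\pi}\le7\gamma\ell=\epsilon$. ∎

### B.5 Proof of Theorem 5.4

Condition on the first set of episodes and on the event of Lemma 5.3. We use the notation of Section B.4 with $h_0=0$ and $\bar e_{H+1}=0$.

Fix a metric $c$, and put $\bar U_h=H^{-1}\sum_{k\ge h}U_h^{c,k}$. The projection in step 5 moves $\phi^\top w_h^{c,k}$ by at most $e_h^k$. Hence $\|f_h-\bar U_h\|_\infty\le\bar e_h$ and $|f_h|\le2$. By (1),
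$$\|\bar w_h-w(f_{h+1})\|_1\le\bar e_h+\sqrt K\,\bar e_{h+1}.\tag{13}$$

We also have
$$\mathbb Vf_{h+1}\le\frac2H\sum_{k>h}\mathbb VU_{h+1}^{c,k}+2\bar e_{h+1}^2 .$$
It follows that
$$\frac1H\sum_h\mathcal T(f_{h+1})\le1+\frac{2R^2}{\rho_1^2}+2R^2\le CD .$$

The $mH$ targets $f_{h+1}$ do not depend on the second set, so Lemma 5.1 applies with $M\le mH$. Write $\tilde w_h=\mathrm{Fit}_2(f_{h+1})$ and $\tilde e_h=\|\tilde w_h-w(f_{h+1})\|_1$. With probability at least $1-\delta/3$, for all metrics,
$$\Big(\sum_h\tilde e_h\Big)^2\le H\sum_h\tilde e_h^2\le C\rho_2^2D.\tag{14}$$

By Hoeffding's inequality, all initial-state averages in the algorithm are within $\rho_2$ of their means with probability at least $1-\delta/3$. Put $\varphi_h=\mathbb E^{\hat\pi}\phi(x_h,a_h)$. Unrolling step 5 then gives
$$\|\hat\varphi_h-\varphi_h\|_\infty\le E_h+\rho_2.\tag{15}$$

Telescoping $\mathbb E^{\hat\pi}[f_h(x_h)-f_{h+1}(x_{h+1})]$ shows that
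$$J_c(\hat\pi)=\mathbb Ef_1(x_1)+\sum_h\varphi_h^\top\big(w(f_{h+1})-\bar w_h\big).$$
Subtracting this from (3) gives the doubly robust decomposition
$$\hat J_c-J_c(\hat\pi)=(\hat{\mathbb E}-\mathbb E)f_1+\sum_h\varphi_h^\top\big(\tilde w_h-w(f_{h+1})\big)+\sum_h(\hat\varphi_h-\varphi_h)^\top(\tilde w_h-\bar w_h).$$

By Hoeffding's bound and (14), the first two terms have total magnitude at most $C\rho_2\sqrt D$. For the third term, use the Cauchy–Schwarz inequality with (9) and (13)–(15). Its magnitude is at most
$$(R+\rho_2)\big(C\rho_2\sqrt D+2\sqrt K R\big)\le C\sqrt K\rho_1^2D .$$
This is at most $C\rho_2\sqrt D$ when $n\ge CK^3s^4\Lambda^2D$, which follows from (4). The three failure probabilities sum to $\delta$. ∎

### B.6 Proof of Corollary 5.5

Put $\epsilon'=\epsilon/7$, $u_0=r$, and $u_j=1-c_j$ and $t_j=1-\bar c_j$ for $j\ge1$. Let $\mathcal N$ be a grid in the simplex on $\{0,\dots,m\}$ that is an $\epsilon'$-net in $\ell_1$. We may take $\log|\mathcal N|\le Cm\log(2m/\epsilon)$.

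For each $p\in\mathcal N$, apply Theorem 5.4 with reward $p^\top u$, metrics $u_0,\dots,u_m$ and failure probability $\delta/|\mathcal N|$. For the stated $N$, all these runs return $(\epsilon',\epsilon')$-audits $(\pi_p,\hat J(p))$ with probability at least $1-\delta$. Only the runs requested below are computed.

For each $t_0\in\epsilon'\mathbb Z\cap[0,1]$, run exponential weights on the $m+1$ coordinates. In each round, round the weights to some $p\in\mathcal N$ and use the loss vector $\hat J(p)-t\in[-2,2]^{m+1}$. After $O(\epsilon^{-2}\log(m+1))$ rounds, the average regret is at most $\epsilon'$. Call $t_0$ *accepted* if every coordinate has average loss at least $-5\epsilon'$.

Suppose that $t_0\le\mathrm{OPT}$. Then $\sup_\pi p^\top(J_u(\pi)-t)\ge0$ for every $p$, so $p^\top(\hat J(p)-t)\ge-2\epsilon'$. For the unrounded weights, the corresponding bound is $-4\epsilon'$. The regret bound therefore shows that $t_0$ is accepted.

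Return the uniform mixture of the policies used for the largest accepted $t_0$. This mixture satisfies $J_{u_j}\ge t_j-6\epsilon'$ for all $j$, and $t_0\ge\mathrm{OPT}-\epsilon'$. It is therefore an $\epsilon$-solution. ∎
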